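# A short proof of the sharp lower bound for density estimation based on missing censored lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efromovich and Fuksman found the sharp local minimax lower bound for the mean integrated squared error of estimating a density on a finite interval, when lifetimes are independently right censored and missing completely at random. A short and self-contained proof of that bound is presented. A Gaussian cosine series is multiplied by one fixed smooth envelope, and its coefficients are projected onto the convex set of admissible ones. One integration by parts then gives the sharp constant, with no partition of the interval. The proof covers every Sobolev smoothness $\alpha>0$, every continuous anchor density with positive mass on the interval, and every continuous censoring distribution with positive mass beyond it. It also applies when the probability of missing depends on the indicator of censoring.

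*Keywords:* Convex projection, Missing data, Pinsker constant, Survival analysis, van Trees inequality.

## 1. Introduction

The problem considered is how accurately the density $f^T$ of a lifetime $T$ can be recovered on an interval $[0,b]$ when observations are right censored and some of them are lost. Accuracy is measured by the mean integrated squared error (MISE). The main theoretical result of Efromovich and Fuksman (2024), their Theorem 1, is a lower bound for the MISE with the exact constant. The aim of this paper is to prove it by a simpler method. The first subsection reviews known proofs, and the second introduces the model and outlines the new argument.

### 1.1. Review of known results

The exact minimax constant for Sobolev ellipsoids is due to Pinsker (1980), and so are the prior variances and shrinkage weights used below. Efromovich and Pinsker (1982) extended the result to densities, Golubev (1992) obtained local bounds through local asymptotic normality, and Efromovich (2001) treated censored data.

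An elementary route to such bounds is the inequality of van Trees (1968), see Gill and Levit (1995) and Gassiat and Stoltz (2024). It was applied to ellipsoids by Belitser and Levit (1995), and to density estimation from direct observations by Schipper (1996) and Dalelane (2005). For the problem at hand this route meets two difficulties.

The first is that the Fisher information varies over $[0,b]$. The usual device is to cut the interval into many pieces and place a tapered trigonometric series on each. Galtchouk and Pergamenshchikov (2008), following Nussbaum (1985), combine such a partition with the van Trees inequality for heteroscedastic regression.

The second is that a Gaussian prior is not supported by the class, and for densities it does not even define a statistical model. Traditionally the prior is truncated, or the risk contributed by inadmissible parameters is bounded separately, see Chapter 3 in Tsybakov (2009). More recently, Takatsu and Kuchibhotla (2024) handled constrained parameters by a diffeomorphism, and Young (2026) by an auxiliary function that vanishes on the boundary.

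For missing censored lifetimes, the only earlier proof we know is the original one of Efromovich and Fuksman (2024). It uses a growing number of subintervals, distributes the Sobolev radius among them, and joins the pieces by flattop kernels that depend on the sample size. It then invokes a theorem of Kahane (1985) on random series, and refers to the proof in Efromovich (1989) for the resulting parametric bounds. As written, it uses an integer smoothness and an anchor density bounded away from zero on $[0,b]$.

### 1.2. Considered models, approach and notations

Let $C$ be the censoring lifetime, $V:=\min(T,C)$ and $\Delta:=I(T\le C)$. A Bernoulli variable $A$, the availability, shows whether $V$ is recorded. The data are $n$ independent copies of $(AV,\Delta,A)$ in the *partial* missing model, and of $(AV,A\Delta,A)$ in the *complete* missing model. Missing is completely at random (MCAR) if $\mathbb P(A=1|V,\Delta)=w$. Partial missing is at random (MAR) if this probability is a function $w(\Delta)$.

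The proposed proof rests on two devices, one for each of the above difficulties.

1. **An envelope replaces the partition.** A single cosine series is multiplied by a fixed smooth function lying slightly below $[f_0/(wS^C)]^{1/2}$, where $f_0$ is the anchor density and $S^C$ is the survival function of $C$. The information matrix is then dominated by the identity. The scaling itself is ordinary variance stabilization, compare Nussbaum (1996).
2. **The prior is projected onto the class.** Projection onto a convex set is a contraction, so it preserves this bound on the information. It then suffices that the Gaussian vector is admissible with probability tending to one, at any rate. Projecting the *estimator* is a standard step, whereas here the *parameter* is projected. The closest idea we know is the reparametrization of Takatsu and Kuchibhotla (2024).

Only textbook analysis and probability are used. In particular, the required van Trees inequality is proved in full. Section 2 states the results, Section 3 contains the proofs, and Section 4 concludes.

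Set $q_n:=\lceil\ln(n+3)\rceil$ and $\omega_x:=\pi x/b$. The cosine basis on $[0,b]$ is $\varphi_0:=b^{-1/2}$ and $\varphi_j(t):=(2/b)^{1/2}\cos(\omega_jt)$, $j\ge1$. The $L_2$ and uniform norms on $[0,b]$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. For vectors, $|u|$ is the Euclidean norm and $a\cdot u$ is the inner product. The linear operator $D$ is defined by $D\varphi_j:=(1+\omega_j)^\alpha\varphi_j$.

## 2. Theory

We first state the bound in its original MCAR setting and then turn to MAR.

### 2.1. MCAR

**Assumption 1.** *The lifetimes $T$ and $C$ are continuous and independent, $S^C(b)>0$, and $\mathbb P(A=1|V,\Delta)=w\in(0,1]$.*

**Assumption 2.** *The numbers $\alpha$ and $Q$ are positive, and $f_0$ is a continuous density on $[0,\infty)$ with $\int_0^bf_0(t)dt>0$. The density $f^T$ belongs to*

$$\mathcal F_n:=\Big\{f_0+gI_{[0,b]}:\ g=\sum_{j\ge1}\mu_j\varphi_j,\ \ \sum_{j\ge1}(1+\omega_j)^{2\alpha}\mu_j^2\le bQ,\ \ |g|\le f_0/q_n\text{ on }[0,b]\Big\}.$$

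This is the local Sobolev class of Efromovich and Fuksman (2024), with the last constraint written so that $f_0$ may have zeros. Positive mass on $[0,b]$ is needed for the normalization in (1) below to be defined. Note that the ellipsoid constraint reads $\|Dg\|^2\le bQ$.

**Assumption 3.** *An oracle-estimator is based on a sample of size $n$ from either the partial or the complete missing model. It may also use the type of the model, the distribution of $C$, and $(w,\alpha,Q,f_0)$.*

**Theorem 1** (Efromovich and Fuksman, 2024). *Under Assumptions 1–3,*

$$\inf_{\tilde f}\sup_{f^T\in\mathcal F_n}\Big[\frac1{nb}\int_0^b\frac{f^T(t)}{S^C(t)}dt\Big]^{-\frac{2\alpha}{2\alpha+1}}\mathbb E_{f^T}\|\tilde f-f^T\|^2\ \ge\ w^{-\frac{2\alpha}{2\alpha+1}}P(\alpha,Q,b)(1+o(1))\tag{1}$$

*as $n\to\infty$, where the infimum is taken over all oracle-estimators and*

$$P(\alpha,Q,b):=b\,[Q(2\alpha+1)]^{\frac1{2\alpha+1}}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{\frac{2\alpha}{2\alpha+1}}.$$

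Let us rewrite (1) in a convenient form. Put

$$v(t):=\frac{f_0(t)}{wS^C(t)},\qquad d:=\frac1b\int_0^bv(t)dt,$$

and define the real number $J=J_n>0$ by

$$\frac{dJ}{n}\,\omega_J^{2\alpha}\int_0^1(x^\alpha-x^{2\alpha})dx=bQ.\tag{2}$$

The integral equals $\alpha/[(\alpha+1)(2\alpha+1)]$, and $J$ is a constant multiple of $n^{1/(2\alpha+1)}$. Solving (2) for $J$ gives

$$r_n:=\frac{dJ}{n}\int_0^1(1-x^\alpha)dx=P(\alpha,Q,b)\,(d/n)^{\frac{2\alpha}{2\alpha+1}}.$$

For every $f^T\in\mathcal F_n$, the expression in square brackets in (1) lies between $(1-1/q_n)wd/n$ and $(1+1/q_n)wd/n$. Hence (1) is equivalent to

$$\inf_{\tilde f}\sup_{f^T\in\mathcal F_n}\mathbb E_{f^T}\|\tilde f-f^T\|^2\ge r_n(1+o(1)).\tag{3}$$

For completeness, we also record Pinsker's standard calculation showing that the bound cannot be improved. Set

$$\check\mu_j:=\frac1n\sum_{i=1}^n\frac{A_i\Delta_i\varphi_j(V_i)I(V_i\le b)}{wS^C(V_i)}-\int_0^bf_0(t)\varphi_j(t)dt,\qquad \check f:=f_0+\sum_{1\le j<J}[1-(j/J)^\alpha]\check\mu_j\varphi_j .$$

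Only cases with $A_i\Delta_i=1$ contribute, so $\check f$ can be computed in both missing models.

**Theorem 2.** *Under Assumptions 1–3, $\ \sup_{f^T\in\mathcal F_n}\mathbb E_{f^T}\|\check f-f^T\|^2\le r_n(1+o(1))$. Thus (1) holds with equality.*

The oracle-estimator $\check f$ uses the anchor. Estimators that do without it, including data-driven ones, are studied in Efromovich and Fuksman (2024) and are not revisited here.

### 2.2. MAR

For MAR, Theorem 4 of Efromovich and Fuksman (2024) gives an upper bound with $w(1)$ in place of $w$, and no lower bound is stated there. The present proof supplies one with no additional work.

**Theorem 3.** *Consider the partial missing model under Assumptions 1–3, except that $\mathbb P(A=1|V,\Delta)=w(\Delta)$ with $w(1)>0$. Then the conclusions of Theorems 1 and 2 hold with $w$ replaced by $w(1)$.*

## 3. Proofs

Throughout this section $\mathbb P(A=1|V,\Delta)=w(\Delta)$ and $w:=w(1)$, so MCAR and MAR are treated together. Generic constants $B$ may depend on the fixed ingredients of the model and on the envelope $h$ chosen below, but on nothing else.

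We begin with the van Trees inequality for a projected Gaussian prior.

**Lemma 1.** *Let $\mathbb P_0$ be a probability measure, $L$ a bounded measurable $\mathbb R^m$-valued function with $\mathbb E_0L=0$, and $\Theta\subset\mathbb R^m$ a nonempty closed convex set. Suppose that for some $\rho>0$*

$$1+\theta\cdot L\ge\rho\quad\text{for all }\theta\in\Theta,\qquad \mathbb E_0(u\cdot L)^2\le\rho|u|^2\quad\text{for all }u\in\mathbb R^m.\tag{4}$$

*Let $\xi$ have independent $N(0,\tau_j^2)$ coordinates with $\tau_j>0$, and set $\varepsilon:=\mathbb P(\xi\notin\Theta)$. Then, for any $\psi_1,\dots,\psi_m\in L_2[0,b]$ and any estimator $\tilde g$ based on $n$ independent observations from $d\mathbb P_\theta:=(1+\theta\cdot L)d\mathbb P_0$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\Big\|\tilde g-\sum_j\theta_j\psi_j\Big\|^2\ \ge\ \sum_j\Big[\frac1{n+\tau_j^{-2}}-\frac{4\varepsilon}n\Big]\|\psi_j\|^2.\tag{5}$$

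**Proof of Lemma 1.** Let $\Pi(z)$ be the point of $\Theta$ nearest to $z$. Draw $\xi$, and then draw $X_1,\dots,X_n$ from $\mathbb P_{\Pi(\xi)}$. If $\gamma$ is the density of $\xi$, the joint density with respect to $dz\times\mathbb P_0^{\,n}$ is

$$p(z,x)=\gamma(z)\prod_{i=1}^n[1+\Pi(z)\cdot L(x_i)].$$

Fix $t\in[0,b]$ and set

$$a_j:=\psi_j(t),\qquad u_j:=\frac{a_j}{n+\tau_j^{-2}},\qquad R:=\tilde g(t)-a\cdot\Pi(\xi).$$

Write $\partial$ for the derivative in $z$ along the vector $u$. The map $\Pi$ is 1-Lipschitz, so $\partial\Pi$ exists and $|\partial\Pi|\le|u|$ almost everywhere. A line meets $\Theta$ in an interval on which $\Pi$ is the identity, so $\partial\Pi=u$ almost everywhere on $\Theta$.

Consider the score

$$Z:=\frac{\partial p}{p}(\xi,X_1,\dots,X_n)=-\sum_j\frac{u_j\xi_j}{\tau_j^2}+\sum_{i=1}^n\frac{\partial\Pi(\xi)\cdot L(X_i)}{1+\Pi(\xi)\cdot L(X_i)}.$$

Given $\xi$, the last $n$ terms are independent and centered, and by (4) each has variance at most $|u|^2$. Therefore

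$$\mathbb EZ^2\le\sum_ju_j^2(\tau_j^{-2}+n)=a\cdot u.$$

In bounding $\mathbb ER^2$ from below we may assume that it is finite, and then $RZ$ is integrable. For fixed $x$, the product $Rp$ is locally Lipschitz in $z$ and has Gaussian decay. Integration by parts along lines parallel to $u$ gives

$$\mathbb E\{RZ\}=\mathbb E\{a\cdot\partial\Pi(\xi)\}\ge a\cdot u-2\varepsilon|a||u|\ge a\cdot u-2\varepsilon|a|^2/n.$$

Since $R^2\ge2RZ-Z^2$, we obtain $\mathbb ER^2\ge a\cdot u-4\varepsilon|a|^2/n$. Now integrate over $t$. The right side becomes the right side of (5). The left side becomes the average of the risk at $\Pi(\xi)\in\Theta$, which does not exceed the supremum. Lemma 1 is proved.

**Proof of Theorem 1.** Let us first explain the construction. For a positive anchor, a high-frequency perturbation $\varphi_j$ carries Fisher information close to $b^{-1}\int_0^b dt/v(t)$. This leads to the harmonic mean of $v$, while (3) requires its arithmetic mean $d$. The perturbation $\sqrt v\,\varphi_j$ has information close to $1$ and squared norm close to $d$, which is what is needed. We use a smooth version of it, written as a derivative so that it integrates to zero.

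*Step 1. The parametric family.* Fix a nonzero infinitely differentiable function $h$ whose support $K$ is a compact subset of the open set $U:=\{t\in(0,b):f_0(t)>0\}$, and such that

$$\eta:=\max_K\frac{h^2}{v}<1.$$

Set $\kappa:=\|h\|^2/(bd)$, so that $\kappa\le\eta<1$. The number $\kappa$ can be made arbitrarily close to $1$. Indeed, $v$ is continuous, so it suffices to mollify $(1-\delta)\chi\sqrt v$, where $\delta>0$ is small and $\chi$ is a continuous $[0,1]$-valued function, compactly supported in $U$ and equal to $1$ on most of $U$.

Let $F_0$ be the distribution function of $f_0$. The functions $f_0$, $v$, $F_0$ and $1-F_0$ are bounded away from zero on $K$.

For the rest of this proof, vectors and sums are indexed by the integers $q_n<j<J$ unless stated otherwise. Define

$$s_\theta:=\sum_j\theta_j\varphi_j,\qquad M_\theta(t):=\int_0^ts_\theta(y)dy,\qquad G_\theta:=hM_\theta,\qquad g_\theta:=G_\theta'=hs_\theta+h'M_\theta.$$

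Then $g_\theta=\sum_j\theta_j\psi_j$, where

$$\psi_j(t):=(2/b)^{1/2}\omega_j^{-1}[h(t)\sin(\omega_jt)]'.$$

The Cauchy–Schwarz inequality and $\sum_{j>q_n}j^{-2}\le1/q_n$ give

$$\|M_\theta\|_\infty\le B|\theta|q_n^{-1/2}.\tag{6}$$

The Riemann–Lebesgue lemma and $\|\psi_j-h\varphi_j\|\le B/j$ give

$$\lim_{j\to\infty}\|\psi_j\|^2=\lim_{j\to\infty}\|h\varphi_j\|^2=\|h\|^2/b=\kappa d.\tag{7}$$

Introduce the closed convex set

$$\Theta:=\{\theta:\ \|Dg_\theta\|^2\le bQ,\ \ |g_\theta|\le f_0/q_n\},$$

which contains $0$. Each $g_\theta$ is smooth, vanishes outside $K$ and integrates to zero. Hence $f_0+g_\theta\in\mathcal F_n$ for $\theta\in\Theta$, and the distribution function of this density is $F_0+G_\theta$. Finally, let $\xi$ be the Gaussian vector of Lemma 1 with Pinsker's variances

$$\tau_j^2:=n^{-1}[(J/j)^\alpha-1].$$

Step 2 verifies (4), and Steps 3 and 4 show that $\varepsilon_n:=\mathbb P(\xi\notin\Theta)\to0$.

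*Step 2. The information bound.* We may assume that $\mathbb P(A=1|T,C)=w(\Delta)$, because this does not change the law of the data. Give the oracle the richer observation

$$X:=(A,\Delta,C,A\Delta T).$$

Since $AV=A\Delta T+A(1-\Delta)C$, a lower bound for samples from $X$ is valid for both missing models.

Let $T$ have density $f$ and distribution function $F$, and condition on $C=c$. The outcome $\{A\Delta=1,\ T\in dt\}$ has probability $wf(t)I(t\le c)dt$. The outcome $\{A=0,\Delta=1\}$ has probability $(1-w)F(c)$. The two outcomes with $\Delta=0$ have probabilities $w(0)(1-F(c))$ and $(1-w(0))(1-F(c))$. Therefore the likelihood ratio of $X$ under $f_0+g_\theta$ to $X$ under $f_0$ is $1+\theta\cdot L$, where

$$\theta\cdot L:=A\Delta\frac{g_\theta(T)}{f_0(T)}+(1-A)\Delta\frac{G_\theta(C)}{F_0(C)}-(1-\Delta)\frac{G_\theta(C)}{1-F_0(C)}.\tag{8}$$

Each ratio is set to zero outside $K$, so $L$ is bounded. Under $f_0$, the conditional mean of (8) given $C$ is $[w+(1-w)-1]G_\theta(C)=0$. Thus $\mathbb E_0L=0$.

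At most one of the three terms in (8) is nonzero. For $\theta\in\Theta$, integrating $|g_\theta|\le f_0/q_n$ over $[0,c]$ and over $[c,\infty)$ yields $|G_\theta(c)|\le\min(F_0(c),1-F_0(c))/q_n$. Hence

$$1+\theta\cdot L\ge\rho:=1-1/q_n.$$

Further, for any vector $u$, relations (6) and $\|s_u\|=|u|$ give

$$\mathbb E_0(u\cdot L)^2\le\int_K\frac{(hs_u+h'M_u)^2}{v}dt+B\|M_u\|_\infty^2\le\big[(\sqrt\eta+Bq_n^{-1/2})^2+Bq_n^{-1}\big]|u|^2.$$

The factor in square brackets tends to $\eta<1$, while $\rho\to1$. So (4) holds for all large $n$.

*Step 3. The ellipsoid constraint.* We first show that

$$\|\omega_j^{-\alpha}D\psi_j-h\varphi_j\|\to0\quad\text{as }j\to\infty.\tag{9}$$

Write $h(t)=\sum_{k\in\mathbb Z}c_k\cos(\omega_kt)$ with $c_{-k}=c_k$. The $c_k$ decrease faster than any power of $|k|$, because $h$ is smooth and vanishes near $0$ and $b$. Multiplying this series by $\cos(\omega_jt)$ or $\sin(\omega_jt)$ gives $\sum_kc_k\cos(\omega_{j+k}t)$ or $\sum_kc_k\sin(\omega_{j+k}t)$, respectively. Hence the function in (9) equals

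$$(2/b)^{1/2}\sum_{k\in\mathbb Z}c_k\Big[\Big(1+\frac kj\Big)\Big(\frac{1+|\omega_{j+k}|}{\omega_j}\Big)^{\alpha}-1\Big]\cos(\omega_{j+k}t).$$

The square bracket tends to zero for each $k$, and its absolute value is at most $B(1+|k|)^{\alpha+1}$. Dominated convergence proves (9).

Next, the variances of the independent variables $\omega_j^\alpha\xi_j$ are

$$\beta_j:=\omega_j^{2\alpha}\tau_j^2=n^{-1}\omega_J^{2\alpha}[(j/J)^\alpha-(j/J)^{2\alpha}].$$

By (2), convergence of Riemann sums and $q_n/J\to0$, we have $\max_j\beta_j\le B/J$ and $\sum_j\beta_j\to bQ/d$. Put $Y:=h\sum_j\omega_j^\alpha\xi_j\varphi_j$. All indices exceed $q_n\to\infty$, so (9) and (7) yield

$$\mathbb E\|Dg_\xi-Y\|^2=\sum_j\beta_j\|\omega_j^{-\alpha}D\psi_j-h\varphi_j\|^2\to0,\qquad \mathbb E\|Y\|^2=\sum_j\beta_j\|h\varphi_j\|^2\to\kappa bQ.$$

By the formula for the variance of a Gaussian quadratic form and Bessel's inequality,

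$$\operatorname{Var}\|Y\|^2=2\sum_{i,j}\beta_i\beta_j\Big(\int_0^bh^2\varphi_i\varphi_j\,dt\Big)^2\le\frac B{J^2}\sum_i\|h^2\varphi_i\|^2\le\frac BJ.$$

Thus $\|Dg_\xi\|^2\to\kappa bQ$ in probability. Since $\kappa<1$, we conclude that $\mathbb P(\|Dg_\xi\|^2>bQ)\to0$.

*Step 4. The uniform constraint.* Fix an integer $\nu\ge2/\alpha$. The function $s_\xi$ integrates to zero over $[0,b]$ and so vanishes at some point. Integrating $(s_\xi^{2\nu})'$ from that point gives

$$\|s_\xi\|_\infty^{2\nu}\le2\nu\int_0^b|s_\xi(t)|^{2\nu-1}|s_\xi'(t)|dt.$$

We have $\sum_j\tau_j^2\le n^{-1}J^{\alpha+1}\le BJ^{-\alpha}$. So $s_\xi(t)$ and $s_\xi'(t)/J$ are centered normal variables with variances at most $BJ^{-\alpha}$, and Hölder's inequality gives

$$\mathbb E\|s_\xi\|_\infty^{2\nu}\le BJ^{1-\alpha\nu}\le B/J.$$

The function $g_\xi$ vanishes outside $K$, and $|g_\xi|/f_0\le B\|s_\xi\|_\infty$ on $K$. By Markov's inequality, the constraint $|g_\xi|\le f_0/q_n$ fails with probability at most $Bq_n^{2\nu}/J\to0$. Together with Step 3, this proves that $\varepsilon_n\to0$.

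*Step 5. The lower bound.* Apply Lemma 1 to $\tilde g:=\tilde f-f_0$, and note that $(n+\tau_j^{-2})^{-1}=n^{-1}[1-(j/J)^\alpha]$. Using (7) we get, for large $n$,

$$\inf_{\tilde f}\sup_{f^T\in\mathcal F_n}\mathbb E_{f^T}\|\tilde f-f^T\|^2\ \ge\ \frac1n\sum_{q_n<j<J}\big[1-(j/J)^\alpha-4\varepsilon_n\big]\|\psi_j\|^2=\kappa\,r_n(1+o(1)).$$

The left side does not depend on $h$, and $\kappa$ may be taken arbitrarily close to $1$. This gives (3). Theorem 1 is proved.

**Proof of Theorem 2.** The statistic $\check\mu_j$ is unbiased for $\mu_j$, and

$$\operatorname{Var}\check\mu_j\le\frac1n\int_0^b\frac{f^T\varphi_j^2}{wS^C}dt\le\frac{1+1/q_n}{n}\int_0^bv\varphi_j^2\,dt.$$

The last integral tends to $d$ as $j\to\infty$. So, uniformly over $\mathcal F_n$, the integrated variance of $\check f$ is at most $n^{-1}dJ\int_0^1(1-x^\alpha)^2dx\,(1+o(1))$. By (2), its integrated squared bias is

$$\sum_{j\ge1}\min\big(1,(j/J)^{2\alpha}\big)\mu_j^2\le\omega_J^{-2\alpha}bQ=\frac{dJ}n\int_0^1(x^\alpha-x^{2\alpha})dx.$$

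The two integrands add up to $1-x^\alpha$, so the MISE is at most $r_n(1+o(1))$. Theorem 2 is proved.

**Proof of Theorem 3.** The two preceding proofs were carried out for a general $w(\Delta)$ with $w=w(1)$. The value $w(0)$ cancels from the likelihood ratio (8) and does not enter $\check f$. Theorem 3 is proved.

## 4. Conclusion

The sharp lower bound for missing censored lifetimes follows from one integration by parts, one bound on the information, and two moment calculations. A fixed envelope takes the place of the subintervals, the allocation of the Sobolev radius and the flattop kernels. Projection of the prior removes the need to truncate it or to bound the risk outside the class. Censoring and missing enter only through the likelihood ratio (8), where censored and missing cases involve the small primitive $G_\theta$ and not the perturbation $g_\theta$ itself. This explains why only available uncensored lifetimes affect the constant.

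Lemma 1 does not depend on the survival model or on the basis. It would be of interest to apply it to left truncated data, to availability that depends on a covariate, and to bivariate lifetimes.
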